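# Cheaper than Retraining? The Sample Complexity of Secure Backdoor Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure backdoor mitigation was introduced in [GSVV25] to remove backdoors that cannot be detected. A mitigator receives an accurate but untrusted model and some clean examples. It must output an accurate model whose distribution is essentially independent of the untrusted one. Retraining from scratch always works, so the question is how many clean examples the untrusted model can save.

We answer this question for halfspaces. Suppose the untrusted model has error $\alpha$ and the output may have error $\varepsilon\ge\alpha$. Over $d$-dimensional Gaussian data, mitigation has sample complexity $\tilde\Theta(\sqrt d/\varepsilon+d\alpha/\varepsilon^2)$, whereas retraining costs $\Theta(d/\varepsilon)$. Our mitigator runs in polynomial time, and the same method mitigates linear regression with as few as polylogarithmically many examples.

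Conversely, the saving for halfspaces depends on knowing the marginal distribution almost exactly. If its density is known only up to a factor $1\pm 1/\mathrm{poly}(d)$, then mitigation with quasi-polynomially small security error requires $\Omega(d/\varepsilon)$ examples, even with noiseless labels. We also show that distribution-free mitigation is as costly as retraining for every VC class once $\alpha\gtrsim\varepsilon/d$, and we characterize mitigation without clean examples.

## 1 Introduction

A *backdoor* is a hidden modification of a model that preserves its accuracy but lets an attacker control its behavior on chosen inputs. Goldwasser, Kim, Vaikuntanathan, and Zamir [GKVZ22] showed that backdoors can be computationally undetectable, so a client who outsources training cannot rely on inspecting the result. Goldwasser, Shafer, Vafa, and Vaikuntanathan [GSVV25] proposed to remove backdoors without finding them, by mapping every accurate model to a canonical one. We state their total variation notion of security with explicit parameters.

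**Definition 1.1** ([GSVV25]). Let $\mathbb D$ be a family of distributions over labeled examples. Call a model $f$ *admissible* for $D$ if $\mathrm{err}_D(f)\le\alpha$. An algorithm $M$ is an *$(\alpha,\varepsilon,\delta)$-mitigator for $\mathbb D$ with $m$ samples* if for every $D\in\mathbb D$ there is a *canonical distribution* $G_D$ over models such that, for every admissible $f$ and for $S\sim D^m$:

1. (Security) The law of $M^f(S)$ is within total variation distance $\delta$ of $G_D$.
2. (Accuracy) $\Pr[\mathrm{err}_D(M^f(S))>\varepsilon]\le\delta$.

Thus the attacker's choice of $f$ changes the probability of any event by at most $2\delta$. We think of $\delta$ as negligible, so costs should be polynomial in $\log(1/\delta)$.

A learner that ignores $f$ satisfies the definition, and a mitigator is useful only if it is cheaper. [GSVV25] give such a mitigator for labels close to a Fourier-heavy function. It extracts a *discrete* object from $f$, the set of heavy characters, and relearns the coefficients from clean data. For linear and polynomial functions they obtain weaker guarantees, which bound the attacker's influence on individual predictions.

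This leaves a basic problem open. Most of the information in a trained model lies in real-valued weights, all of which an attacker can perturb. *Can these weights be salvaged securely, or must they be learned again? How many clean examples does backdoor removal require?*

### 1.1 Our Main Results

Write $h_w(x)=\mathrm{sign}\langle w,x\rangle$. Let $D_w$ be the law of $(x,h_w(x))$ for $x\sim N(0,I_d)$, and let $\mathbb H_d$ be the family of all $D_w$. Learning this family with constant confidence takes $\Theta(d/\varepsilon)$ examples [Lon95, Han16]. Throughout, $c$ and $C$ denote positive absolute constants.

#### 1.1.1 Salvaging Weights: Tight Bounds

**Theorem 1.2.** Let $d\ge C$ and $0<\alpha\le\varepsilon\le1/200$, and put
$$m^*=\frac{\sqrt d}{\varepsilon}+\frac{d\alpha}{\varepsilon^2}.$$

1. For every $\delta\in(0,1)$, there is an $(\alpha,\varepsilon,\delta)$-mitigator for $\mathbb H_d$ with $O(m^*\log^{5/2}(d/\varepsilon\delta))$ samples. It uses $f$ as a black box and runs in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$.
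2. If $\delta\le c\min\{1,\alpha\sqrt d/\varepsilon\}$, then every $(\alpha,\varepsilon,\delta)$-mitigator for $\mathbb H_d$ uses at least $cm^*$ samples.

When $\alpha\le\varepsilon/\sqrt d$, a model with $d$ weights can therefore be cleaned with $\tilde O(\sqrt d/\varepsilon)$ examples. When $\alpha$ is comparable to $\varepsilon$, only a constant factor can be saved.

The restriction on $\delta$ in the second part is necessary. Rounding $f$ to the nearest halfspace and adding Gaussian noise of scale $c\varepsilon/\sqrt d$ achieves $\delta=O(\alpha\sqrt d/\varepsilon)+2^{-d}$ with no examples.

For linear regression the saving can be exponential. Theorem 3.2 gives a mitigator with $\tilde O(1+d\alpha^2/\varepsilon^2)$ examples, where errors are measured in root mean square. Learning takes at least $d$.

#### 1.1.2 Barriers: An Uncertain Marginal

The mitigator above knows that the marginal is Gaussian, and approximate knowledge does not suffice. Let $\mathbb H_{d,\nu}$ consist of the laws of $(x,h_w(x))$ where the density of $x$ is everywhere within a factor $1\pm\nu$ of the Gaussian density.

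**Theorem 1.3.** For every $a\ge1$ there is a constant $C_a$ such that the following holds for $d\ge C_a$. Let $\alpha,\varepsilon,\nu\in[d^{-a},1/200]$ and $\beta\in[d^{-1/4},1/100]$. If
$$\delta\le d^{-C_a\ln d/\ln(1/\beta)},$$
then every $(\alpha,\varepsilon,\delta)$-mitigator for $\mathbb H_{d,\nu}$ uses at least $c\beta d/\varepsilon$ samples.

With $\beta=1/100$, security error $2^{-O(\log^2d)}$ already costs $\Omega(d/\varepsilon)$ examples, so retraining is optimal. With $\beta=d^{-o(1)}$, every negligible security error costs $d^{1-o(1)}/\varepsilon$ examples. These bounds hold even if the untrusted model has error $d^{-100}$.

#### 1.1.3 Barriers: General Classes

For every class of VC dimension $d$, there is a marginal on which mitigation needs $\Omega(d/\varepsilon)$ examples whenever $\alpha\ge 8\varepsilon/(d-1)$ (Theorem 4.1). This matches the cost of PAC learning. We also show that mitigation without examples is equivalent to finding a random partition of the class that rarely separates nearby concepts (Proposition 4.2).

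All of our lower bounds allow unlimited computation and white-box access to $f$.

### 1.2 Overview of Proofs

**Cancelling the attacker's perturbation.** Let $w$ be the true weight vector and $v$ the untrusted one. We will sample almost exactly from $N(w,\sigma^2I)$, using far too few examples to estimate $w-v$.

A clean example within distance $b$ of the untrusted decision boundary can be converted into a vector whose density relative to the Gaussian is $1+\langle g,w-v\rangle/b$. The average of $K$ such vectors, scaled by $b$, has mean $w-v$. Its higher moments still reveal $v$, because its characteristic function has the factor $(1+i\langle\xi,w-v\rangle/K)^K$. If the number of summands is instead *Poisson* with mean $K$, this factor becomes exactly $e^{i\langle\xi,w-v\rangle}$. That is a translation by $w-v$, so adding $v$ back cancels the dependence on $v$.

**Tracing the perturbation.** A draw from the canonical distribution is typically displaced from $v$ in the direction of $w$. Only the clean examples carry information about that direction. Bounding this information gives the matching lower bound.

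**Uncertain marginals.** Security under every small reweighting of the marginal implies that the influence of $v$ is nearly orthogonal to low-degree polynomials of the sample. Such a polynomial can approximately project away from all examples near the boundary. In the remaining directions, $w$ moves without changing any label, and the mitigator cannot follow it.

### 1.3 Further Discussion of Related Work

The closest work is [GSVV25]. We know of no earlier lower bounds for their notion. Christiano, Hilton, Lecomte, and Xu [CHLX25] relate VC dimension to a different defense problem, in which a random trigger must be recognized at prediction time.

The canonical distribution resembles the simulator in perfect generalization [CLN+16]. There the output must hide the sample. Here it must hide $f$, and may depend freely on the sample. Bun et al. [BGH+23] use correlated sampling to turn closeness to a simulator into exact agreement, and we use that step in Proposition 4.2. They also adapt the fingerprinting method [BUV14, DSS+15] to such simulators, and Lemma 4.3 is a comparison of the same kind. The $\sqrt d$ term of our lower bound reflects the bound for Euclidean partitions in [CCG+98].

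Our algorithm concentrates on examples near a boundary, as in margin-based active learning [BBZ07]. The identity $\mathbb E(1+s/K)^{N}=e^s$ for $N\sim\mathrm{Poisson}(K)$ also underlies the Poisson estimator in exact simulation [BPRF06]. The integration by parts in Section 5 is in the spirit of the van Trees inequality [GL95] and of geometric fingerprinting [LT25].

### 1.4 Open Problems

1. Can $o(d/\varepsilon)$ examples suffice when the marginal is exactly Gaussian but a small fraction of the labels are adversarial?
2. What is the optimal dependence on $\log(1/\delta)$ in Theorem 1.2?
3. Which parameter of a general class and a known marginal determines the sample complexity of mitigation? Proposition 4.2 gives only a lower bound.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian density on a Euclidean space, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Let $\mathrm{clip}(s)$ be the point of $[-1,1]$ nearest to $s$. Running times count real arithmetic operations and draws from standard distributions. We use two published results.

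**Lemma 2.1** ([DS01]). Let $k\le n$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt n$.

**Lemma 2.2** (Correlated sampling [KT02, Hol09]). For any family of distributions $(P_i)$ on a finite set, there are jointly distributed variables $X_i\sim P_i$ with $\Pr[X_i\ne X_j]\le2d_{TV}(P_i,P_j)$ for all $i,j$.

We also record two consequences of Definition 1.1.

**Lemma 2.3.** Let $M$ be an $(\alpha,\varepsilon,\delta)$-mitigator with $m$ samples, and let $f$ be admissible for both $D$ and $D'$. Then $\Pr_{g\sim G_D}[\mathrm{err}_D(g)>\varepsilon]\le2\delta$, and
$$d_{TV}(G_D,G_{D'})\le m\,d_{TV}(D,D')+2\delta.$$

*Proof.* The first claim combines accuracy with security. For the second, the laws of $M^f(S)$ under $D^m$ and $D'^m$ differ by at most $m\,d_{TV}(D,D')$, and each is within $\delta$ of its canonical distribution. ∎

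## 3 Salvaging Weights: Mitigation by Exact Shifts

### 3.1 From Linear Tilts to Gaussian Shifts

A *$(\mu,b,\eta)$-tilt sampler* on a Euclidean space outputs independent vectors from a density $q$ satisfying
$$\int\big|q(g)-\gamma(g)(1+\langle g,\mu\rangle/b)\big|\,dg\le\eta .$$
The following procedure uses such a sampler without knowing $\mu$.

> **Algorithm 1: Shift**
>
> **Input:** A tilt sampler, its scale $b$, and a positive integer $K$.
> 1. Draw $N\sim\mathrm{Poisson}(K)$. If $N>8K$, return $0$.
> 2. Draw $g_1,\dots,g_N$ from the sampler, and draw $Z\sim N(0,I)$.
> 3. Return $\frac bK\big(g_1+\dots+g_N+\sqrt{8K-N}\,Z\big)$.

**Lemma 3.1.** Let $|\mu|\le b$ and $\sigma^2=8b^2/K$. Given a $(\mu,b,\eta)$-tilt sampler, the output of Shift is within total variation distance $e^{8K\eta}-1+3e^{-3K}$ of $N(\mu,\sigma^2I)$.

*Proof.* Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$ and let $\pi_n=\Pr[N=n]$. Writing $\partial_\mu=\langle\mu,\nabla\rangle$, define signed densities
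$$\rho_n=(1-\partial_\mu/K)^n\gamma_\sigma,\qquad\text{so that}\qquad \widehat{\rho_n}(\xi)=\Big(1+\frac{i\langle\xi,\mu\rangle}K\Big)^ne^{-\sigma^2|\xi|^2/2}.$$

**Step 1: Small $n$.** The signed density $\tilde q(g)=\gamma(g)(1+\langle g,\mu\rangle/b)$ has Fourier transform $(1+i\langle\xi,\mu\rangle/b)e^{-|\xi|^2/2}$. For $N=n\le8K$, replacing $q$ by $\tilde q$ therefore gives output density exactly $\rho_n$. Moreover,
$$\|q^{\otimes n}-\tilde q^{\otimes n}\|_1\le(1+\eta)^n-1\le e^{8K\eta}-1.$$
So the actual output density given $N=n$ is within this $L^1$ distance of $\rho_n$.

**Step 2: Large $n$.** The $j$th Hermite polynomial has second moment $j!$, so $\|\partial_\mu^j\gamma_\sigma\|_1\le(|\mu|/\sigma)^j\sqrt{j!}$. Using $j!\le n^j$ for $j\le n$, and $K\sigma=b\sqrt{8K}$, we get
$$\|\rho_n\|_1\le\big(1+\sqrt{n/(8K)}\big)^n.$$
Also $\pi_n\le(eK/n)^n$. For $n>8K$, both $\pi_n$ and $\pi_n\|\rho_n\|_1$ are thus at most $(e/4)^n$. Each sums to at most $3e^{-3K}$ over this range.

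**Step 3: Summing.** By Step 2, $\sum_n\pi_n\rho_n$ converges in $L^1$. Its Fourier transform is $e^{i\langle\xi,\mu\rangle-\sigma^2|\xi|^2/2}$, so it is the density of $N(\mu,\sigma^2I)$. By Steps 1 and 2, its total variation distance from the output law is at most $\frac12(e^{8K\eta}-1+6e^{-3K})$. ∎

### 3.2 Linear Regression

In this subsection only, $\mathrm{err}_D(f)=(\mathbb E(f(x)-y)^2)^{1/2}$. Let $\mathbb L_{d,\alpha}$ consist of the laws of $(x,\langle w,x\rangle+\zeta)$, where $w\in\mathbb R^d$ and $x\sim N(0,I_d)$. The noise $\zeta$ is independent of $x$, has mean zero, and satisfies $\Pr[|\zeta|>t]\le2e^{-t^2/2\alpha^2}$. Its law is otherwise unknown.

**Theorem 3.2.** For $\varepsilon\ge2\alpha$, there is a polynomial-time black-box $(\alpha,\varepsilon,\delta)$-mitigator for $\mathbb L_{d,\alpha}$ with $O((1+d\alpha^2/\varepsilon^2)L^3)$ samples, where $L=\ln(4d/\delta)$.

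*Proof.* Admissibility gives $\mathbb E(f(x)-\langle w,x\rangle)^2+\mathbb E\zeta^2\le\alpha^2$. Fit least squares to $f$ on $100d$ Gaussian queries. By Lemma 2.1 and Markov's inequality, the fit is within $7\alpha$ of $w$ with probability at least $0.8$. Repeat $O(L)$ times and take a fit $v$ that is within $14\alpha$ of more than half the fits. Then $|v-w|\le21\alpha$ except with probability $\delta/4$. Fix such a $v$, and put $b=C\alpha L$.

Given a clean example $(x,y)$, let $s=\mathrm{clip}((y-\langle v,x\rangle)/b)$. Output $x$ with probability $(1+s)/2$, and $-x$ otherwise. The output density is
$$\gamma(g)\Big(1+\tfrac12\mathbb E[s\mid x=g]-\tfrac12\mathbb E[s\mid x=-g]\Big).$$
Without clipping this would equal $\gamma(g)(1+\langle g,w-v\rangle/b)$. We therefore have a $(w-v,b,\eta)$-tilt sampler with
$$\eta=\mathbb E\big(|y-\langle v,x\rangle|/b-1\big)_+=e^{-\Omega(b/\alpha)}.$$

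Return the linear function with weights $v+\text{Shift}$, using a sufficiently large $K=\Theta(L+b^2dL/\varepsilon^2)$. For large $C$, Lemma 3.1 puts these weights within distance $\delta/4$ of $N(w,\sigma^2I)$, which does not depend on $f$. A draw from this Gaussian is within $\varepsilon/2$ of $w$ except with probability $\delta/2$, and then has error at most $\alpha+\varepsilon/2\le\varepsilon$. At most $8K$ examples are used. ∎

### 3.3 Halfspaces

For $(x,y)\sim D_w$, the *signed example* $z=yx$ has density $2\gamma(z)\mathbf 1[\langle z,w\rangle\ge0]$. Let $w$ be a unit vector, and suppose we know a unit vector $v$ at a small unknown angle $\theta$ from it. Write
$$w=v+u+(\cos\theta-1)v,\qquad u\perp v,\quad|u|=\sin\theta.$$
We build one tilt sampler for each of the two corrections. The second correction has size only $O(\theta^2)$, but omitting it would leak $\theta$, which the attacker controls.

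> **Algorithm 2: Tilt samplers for halfspaces**
>
> **Input:** A unit vector $v$, a scale $b\le1$, and fresh signed examples.
>
> **Gap.** Draw $z$ and return $\omega=\sqrt{2\pi}\max\{0,-\langle z,v\rangle\}$.
>
> **Tangential.**
> 1. Draw $z$ and put $t=\langle z,v\rangle$. Accept with probability $\mathbf 1[|t|\le b]\,e^{(t^2-b^2)/2}$, and repeat until acceptance.
> 2. Put $g=z-tv$ and draw $\omega$ from Gap.
> 3. Return $-g$ with probability $\min\{\omega,1\}/2$, and $g$ otherwise.
>
> **Radial.** Draw $\omega$ from Gap and $s\sim N(0,1)$. Return $sv$ with probability $(1-\mathrm{clip}(\omega s/b))/2$, and $-sv$ otherwise.

**Lemma 3.3.** Suppose $\Lambda\theta\le b\le1$ with $\Lambda\ge C$. For some $\eta\le e^{-c\Lambda}$, Tangential is a $(u,b,\eta)$-tilt sampler on $v^\perp$, and Radial is a $((\cos\theta-1)v,b,\eta)$-tilt sampler on $\mathbb Rv$. Each trial of Tangential is accepted with probability at least $0.48b$.

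*Proof.* We begin with Gap. For $t=\langle z,v\rangle$, we have $\mathbb E|t|=\sqrt{2/\pi}$ and $\mathbb Et=\sqrt{2/\pi}\cos\theta$. Hence
$$\mathbb E\omega=1-\cos\theta.$$
Also $t=\langle z,w\rangle\cos\theta+Z\sin\theta$ for a standard Gaussian $Z$, and $\langle z,w\rangle\ge0$. Therefore $0\le\omega\le\sqrt{2\pi}\,\theta|Z|$.

For Tangential, put $\ell(g)=\langle g,u\rangle/(b\cos\theta)$. The subprobability density of an accepted $g$ is
$$2\gamma(g)\gamma(b)\int_{-b}^b\mathbf 1[t\cos\theta+\langle g,u\rangle\ge0]\,dt=2b\gamma(b)\cdot\gamma(g)\big(1+\mathrm{clip}(\ell(g))\big).$$
Since $\mathrm{clip}\circ\ell$ is odd, the acceptance probability is $2b\gamma(b)\ge0.48b$. After the random negation, the output density is
$$\gamma(g)\big(1+(1-\mathbb E\min\{\omega,1\})\,\mathrm{clip}(\ell(g))\big).$$
The target is $\gamma(g)(1+\ell(g)\cos\theta)$. Their $L^1$ distance is at most $\mathbb E(\omega-1)_++\mathbb E_{g\sim\gamma}(|\ell(g)|-1)_+$. Both terms are $e^{-\Omega(\Lambda^2)}$ by Gaussian tail bounds.

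For Radial, the density at $sv$ is $\gamma(s)(1-\mathbb E_\omega\mathrm{clip}(\omega s/b))$. Without clipping this is the target $\gamma(s)(1+s(\cos\theta-1)/b)$. The $L^1$ error is at most $\mathbb E(|\omega s|/b-1)_+$. This is $e^{-\Omega(\Lambda)}$, because $|\omega s|/b\le\sqrt{2\pi}\,|Zs|/\Lambda$ and a product of two independent Gaussians has exponential tails. ∎

*Proof of Theorem 1.2, part 1.* Put $L=\ln(d/\varepsilon\delta)$ and $\alpha'=\max\{\alpha,\varepsilon/\sqrt d\}$. For large constants $C_1,C_2,C_3$, chosen in that order, set
$$\theta_0=C_1\alpha'\sqrt L,\qquad b=C_3L\theta_0,\qquad K=\lceil C_2b^2dL/\varepsilon^2\rceil.$$
It suffices to use $O(bdL/\varepsilon^2)$ examples. If $b>1$, ignore $f$ and find a halfspace consistent with $O(dL/\varepsilon)$ examples by linear programming. This is perfectly secure, and it is accurate by [BEHW89]. So assume $b\le1$. Then $C_2L\le K\le2C_2dL/\varepsilon^2$.

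**Step 1: Extracting weights.** We have $\mathbb E[h_w(x)x]=\sqrt{2/\pi}\,w$. For each unit vector $e$,
$$\big|\mathbb E[(f(x)-h_w(x))\langle e,x\rangle]\big|\le2\,\mathbb E\big[\mathbf 1[f(x)\ne h_w(x)]\,|\langle e,x\rangle|\big]=O(\alpha'\sqrt L).$$
Using $O(dL/\alpha'^2)$ Gaussian queries, estimate $\mathbb E[f(x)x]$ to within $\alpha'$ and normalize it. Except with probability $\delta/8$, the result $v$ is at angle at most $\theta_0$ from $w$. No clean examples have been used. Fix such a $v$.

**Step 2: Correcting them.** Run Shift once with Tangential and once, independently, with Radial. Let $Y$ be $v$ plus the two results, and output $h_Y$. Apply Lemma 3.3 with $\Lambda=C_3L$, and then Lemma 3.1. The law of $Y$ is within $\delta/8$ of
$$N\big(v+u+(\cos\theta-1)v,\ \sigma^2I_d\big)=N(w,\sigma^2I_d),\qquad\sigma^2=8b^2/K.$$

**Step 3: Counting examples.** Each sampler is called at most $8K$ times. By a Chernoff bound, $\lceil40K/b\rceil$ trials give $8K$ acceptances except with probability $e^{-3K}\le\delta/8$. Output a fixed classifier if they do not. Including calls to Gap, we use $O(K/b)=O(bdL/\varepsilon^2)$ examples.

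**Step 4: Security and accuracy.** Let $G_{D_w}$ be the law of $h_Y$ for $Y\sim N(w,\sigma^2I_d)$. It does not depend on $f$, and the output is within $\delta/2$ of it. Since $\sigma^2\le8\varepsilon^2/(C_2dL)$, such a $Y$ satisfies $|Y-w|\le\varepsilon$ except with probability $\delta/2$. In that case $h_Y$ has error at most $\arcsin(\varepsilon)/\pi\le\varepsilon$. ∎

## 4 Barriers to Mitigation: Known Marginals

### 4.1 General Classes

For a class $H$ and a marginal $P$, let $\mathbb D(H,P)$ be the family of laws of $(x,h(x))$ with $x\sim P$ and $h\in H$. Write $\mathrm{dist}(h,g)=P(h\ne g)$, and write $G_h$ for the canonical distribution when the labels are given by $h$.

**Theorem 4.1.** Let $H$ have VC dimension $d\ge2$. Let $\varepsilon\le1/8$, $\alpha\ge8\varepsilon/(d-1)$, and $\delta\le1/24$. There is a marginal $P$ for which every $(\alpha,\varepsilon,\delta)$-mitigator for $\mathbb D(H,P)$ uses at least $(d-1)/(16\varepsilon)$ samples.

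*Proof.* We apply Assouad's argument to the canonical distributions. Take shattered points $x_0,\dots,x_{d-1}$. Give each $x_j$ with $j\ge1$ mass $p=8\varepsilon/(d-1)$, and give $x_0$ the rest. Draw a uniformly random labeling $h$, a uniformly random $j\ge1$, and $g\sim G_h$.

A classifier with error at most $\varepsilon$ is wrong on at most one eighth of $x_1,\dots,x_{d-1}$. So Lemma 2.3 gives $\Pr[g(x_j)\ne h(x_j)]\le1/8+2\delta$.

If $h$ and $h'$ differ only at $x_j$, then $h$ is admissible for both, and $d_{TV}(G_h,G_{h'})\le mp+2\delta$. Pairing labelings in this way gives $\Pr[g(x_j)\ne h(x_j)]\ge(1-mp-2\delta)/2$. Hence $mp\ge3/4-6\delta\ge1/2$. ∎

Now suppose the domain is finite. Consider random maps $\Pi$ from $H$ to classifiers that always satisfy $\mathrm{dist}(h,\Pi(h))\le\varepsilon$. Define
$$\mathrm{sep}(\alpha,\varepsilon)=\min_\Pi\ \max_{\mathrm{dist}(h,h')\le\alpha}\Pr[\Pi(h)\ne\Pi(h')].$$

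**Proposition 4.2.** The family $\mathbb D(H,P)$ has an $(\alpha,\varepsilon,\mathrm{sep}(2\alpha,\varepsilon))$-mitigator with no samples. Conversely, an $(\alpha,\varepsilon,\delta)$-mitigator with $m$ samples implies $\mathrm{sep}(\alpha,\varepsilon)\le2m\alpha+8\delta$.

*Proof.* For the first claim, find the concept $h'$ nearest to $f$ and output $\Pi(h')$. The true concept $h$ is within $2\alpha$ of $h'$, so the output equals $\Pi(h)$ except with probability $\mathrm{sep}(2\alpha,\varepsilon)$.

For the converse, apply correlated sampling to the canonical distributions, as in [BGH+23]. Lemmas 2.2 and 2.3 give variables $X_h\sim G_h$ with $\Pr[X_h\ne X_{h'}]\le2m\alpha+4\delta$ whenever $\mathrm{dist}(h,h')\le\alpha$. Put $\Pi(h)=X_h$ if $\mathrm{dist}(h,X_h)\le\varepsilon$, and $\Pi(h)=h$ otherwise. For each concept, the second case has probability at most $2\delta$. ∎

### 4.2 A Matching Lower Bound for Halfspaces

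We first convert output classifiers to vectors. Fix a finite $\varepsilon$-net of the homogeneous halfspaces under Gaussian disagreement. For a classifier $g$, let $Y(g)$ be the unit normal of the nearest net element. If $|w|=1$ and $\mathrm{err}_{D_w}(g)\le\varepsilon$, then $h_{Y(g)}$ has error at most $3\varepsilon$. Two halfspaces at angle $\theta$ disagree with probability $\theta/\pi$, so
$$|Y(g)-w|\le10\varepsilon.\tag{1}$$
In this subsection, $G_w$ denotes the law of $Y(g)$ for $g\sim G_{D_w}$.

Put $\theta_1=400\varepsilon/\sqrt d$, which is at most $\varepsilon$ for large $d$. Given $\theta\in[\theta_1,\varepsilon]$, draw a uniformly random orthonormal pair $(v,u)$ and set $w=v\cos\theta+u\sin\theta$. For a random unit vector $Y$, consider the event
$$T=\{\,|Y-v|\le11\varepsilon\ \text{ and }\ \langle Y,u\rangle\ge\theta/4\,\}.$$

**Lemma 4.3.** Let $\delta\le0.01$.

1. If $Y$ has law $G_w$ given $(v,u)$, then $\Pr[T]\ge0.9$.
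2. If $Y$ is independent of $u$ given $v$, then $\Pr[T]\le q(\theta):=\exp\big(-\frac{(d-1)\theta^2}{4000\varepsilon^2}\big)\le e^{-25}$.

*Proof.* For the first part, write $u=w\sin\theta+u'\cos\theta$. Given $w$, the vector $u'$ is uniform on the unit sphere of $w^\perp$ and independent of $Y$. We have
$$\langle Y,u\rangle=\langle Y,w\rangle\sin\theta+\langle Y-w,u'\rangle\cos\theta.$$
By Lemma 2.3, (1) holds except with probability $2\delta$. When it holds, $|Y-v|\le11\varepsilon$ and the first term is at least $0.9\theta$. By Chebyshev's inequality, the second term then exceeds $\theta/2$ in magnitude with probability at most $400\varepsilon^2/((d-1)\theta^2)\le0.01$.

For the second part, use $\langle Y,u\rangle=\langle Y-v,u\rangle$. A spherical cap at height $s$ in $\mathbb R^{d-1}$ has measure at most $e^{-(d-1)s^2/2}$. Take $s=\theta/(44\varepsilon)$. ∎

*Proof of Theorem 1.2, part 2.* We prove the two terms separately.

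**The term $\sqrt d/\varepsilon$.** Take $\theta=\theta_1$. Applying Lemma 4.3 to $G_w$ and to $G_v$ gives $\mathbb E\,d_{TV}(G_v,G_w)\ge0.8$. Divide the arc from $v$ to $w$ into $\lceil\theta_1/\alpha\rceil$ equal pieces, and apply Lemma 2.3 to each. This gives
$$0.8\le m\theta_1/\pi+2\delta\lceil\theta_1/\alpha\rceil.$$
The hypothesis on $\delta$ makes the last term at most $0.3$. Hence $m\ge1/\theta_1=\Omega(\sqrt d/\varepsilon)$.

**The term $d\alpha/\varepsilon^2$.** If $\alpha\le\theta_1$, this follows from the first term. Otherwise take $\theta=\alpha$, and let $Y=Y(M^{h_v}(S))$ for $S\sim D_w^m$. Since $h_v$ is admissible, security and Lemma 4.3 give $\Pr[T]\ge0.8$. Resampling $u$ given $v$ reduces this probability to at most $q(\alpha)$. By data processing,
$$I(u;S\mid v)\ge I(u;Y\mid v)\ge0.8\ln\frac1{q(\alpha)}-\ln2=\Omega(d\alpha^2/\varepsilon^2).$$

On the other hand, the unlabeled points are independent of $(u,v)$. So $I(u;S\mid v)\le mH(y\mid t)$, where $(x,y)$ is one example and $t=\langle x,v\rangle$. Given $t$, the label differs from $\mathrm{sign}(t)$ with probability at most $e^{-t^2\cot^2(\alpha)/2}$. The binary entropy of $p$ is at most $2\sqrt p$ nats, so
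$$H(y\mid t)\le\frac2{\sqrt{2\pi}}\int e^{-t^2\cot^2(\alpha)/4}\,dt=2\sqrt2\tan\alpha\le3\alpha.$$
Combining the two bounds gives $m=\Omega(d\alpha/\varepsilon^2)$. ∎

## 5 Barriers to Mitigation: Uncertain Marginals

### 5.1 Sketch of Our Approach

We now prove Theorem 1.3. Fix a sample, let $w$ range over the cone of consistent weight vectors, and give the mitigator a slightly perturbed copy of $h_w$. With few examples the cone is wide, so an accurate output must move with $w$. Since the sample is fixed, this movement comes entirely from the untrusted model.

We measure the movement using a matrix field $V$ that is tangent to the faces of the cone. Integration by parts shows that the measured movement is large. But $V$ is close to a low-degree polynomial of the sample, and security forces movement measured by such a polynomial to be tiny.

### 5.2 Security Implies Low-Degree Orthogonality

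**Lemma 5.1.** Let $P$ be a probability measure, and let $U(z_1,\dots,z_m)$ be bounded and symmetric. Suppose $|\mathbb EU|\le\tau$ under $((1+\psi)P)^m$ whenever $|\psi|\le\nu$ and $\mathbb E_P\psi=0$. Then for $j\le r\le m$, distinct indices $i_1,\dots,i_j$, and functions $\phi_1,\dots,\phi_j$ bounded by $1$ in absolute value,
$$\Big|\mathbb E_{P^m}\Big[U\prod_{l=1}^j\phi_l(z_{i_l})\Big]\Big|\le\tau(1+2rm/\nu)^r.$$

*Proof.* Put $\psi_l=\phi_l-\mathbb E_P\phi_l$ and consider
$$p(s)=\mathbb E_{P^m}\Big[U\prod_{i=1}^m\Big(1+\sum_{l=1}^js_l\psi_l(z_i)\Big)\Big].$$
This polynomial has degree at most $m$, and it is bounded by $\tau$ on the box $|s_l|\le\nu/(2r)$.

Bernstein's inequality says that a univariate polynomial of degree $m$ bounded by $\tau$ on $[-\rho,\rho]$ has derivative at most $m\tau/\rho$ in magnitude at $0$. Apply it once in each variable of a set $J\subseteq[j]$. The corresponding mixed derivative of $p$ at $0$ is at most $\tau(2rm/\nu)^{|J|}$ in magnitude. By symmetry, this derivative is a positive integer multiple of $\mathbb E[U\prod_{l\in J}\psi_l(z_{i_l})]$. Expand $\phi_l=\psi_l+\mathbb E_P\phi_l$ and sum over $J$. ∎

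### 5.3 Formal Argument

*Proof of Theorem 1.3.* Put $k=\beta^2d\ge\sqrt d$. We will show that $m\ge\beta d/(2640\varepsilon)$. This bound exceeds $\lceil k\rceil$, so by adding unused examples we may assume $k\le m\le d/\varepsilon$. Asymptotic notation refers to $d\to\infty$ with $a$ fixed.

**Step 1: The experiment.** Draw $w\sim N(0,I_d)$ and put $\hat w=w/|w|$. Let $P_w$ have density $2\gamma(z)\mathbf 1[\langle z,w\rangle\ge0]$, and draw $S=(z_1,\dots,z_m)\sim P_w^m$.

To run $M$ on $S$, permute $S$ randomly and supply the examples $(y_iz_i,y_i)$, where the $y_i$ are independent uniform signs. These examples have law $D_w$. If instead $z_i\sim(1+\psi)P_w$, with $|\psi|\le\nu$ and $\mathbb E_{P_w}\psi=0$, their law belongs to $\mathbb H_{d,\nu}$ and their labels are still given by $h_w$.

Let $\Phi(v,S)=\mathbb E[Y(M^{h_v}(S))\mid S]$, with $Y(\cdot)$ as in Section 4.2. For $\lambda=\alpha/4$ and $\xi\sim N(0,I_d)$, define
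$$F(w,S)=\mathbb E_\xi\,\Phi(w+\lambda\xi,S),\qquad R(w,S)=\hat w-F(w,S).$$
All derivatives below are in $w$, with $S$ fixed. The function $F$ is smooth, and
$$\partial_jF_l=\lambda^{-1}\,\mathbb E_\xi\big[\xi_j\,U_l\big],\qquad U=\Phi(w+\lambda\xi,S)-\Phi(w,S).\tag{2}$$
Since $|U|\le2$, we have $\|\nabla F\|\le2/\lambda$.

Call $(w,\xi)$ *typical* if $\sqrt d/2\le|w|\le2\sqrt d$ and $|\xi|\le2\sqrt d$. This fails with probability $e^{-\Omega(d)}$. For typical pairs, the angle between $w$ and $w+\lambda\xi$ is at most $\arcsin\alpha\le\pi\alpha/2$. So $h_{w+\lambda\xi}$ is admissible for every member of $\mathbb H_{d,\nu}$ labeled by $h_w$. By accuracy, (1), and Jensen's inequality,
$$\mathbb E|R|^2\le100\varepsilon^2+4\delta+e^{-\Omega(d)}\le(11\varepsilon)^2.\tag{3}$$

**Step 2: A tangent matrix field.** Put $b=k\sqrt d/(4m)$, and define
$$I=\{i:\langle z_i,w\rangle<b\},\qquad p_i=\max\{0,\,1-\langle z_i,w\rangle/b\}.$$
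Let $B\subseteq I$ contain each $i$ independently with probability $p_i$. Let $Q_B$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}\{z_i:i\in B\}$, and set
$$V(w,S)=\mathbb E_B\,Q_B.$$
For fixed $S$, this symmetric matrix is Lipschitz in $w$ on the cone $\mathcal C_S=\{w:\langle z_i,w\rangle\ge0\text{ for all }i\}$. On the face $\langle z_i,w\rangle=0$ we have $p_i=1$, and hence $Vz_i=0$.

The vector field $\gamma(w)VR$ therefore has no flux through the faces of $\mathcal C_S$. It is bounded near the origin and has Gaussian decay, so its divergence integrates to zero over $\mathcal C_S$. The conditional density of $w$ given $S$ is proportional to $\gamma$ on this cone. Expanding the divergence and averaging over $S$ gives
$$\mathbb E\,\mathrm{tr}(V\nabla\hat w)=\mathbb E\,\mathrm{tr}(V\nabla F)+\mathbb E\langle Vw-\mathrm{div}V,\ R\rangle,\tag{4}$$
where $(\mathrm{div}V)_l=\sum_j\partial_jV_{jl}$.

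We have $\partial V/\partial p_i=\mathbb E_B[Q_{B\cup\{i\}}-Q_{B\setminus\{i\}}]$ and $Q_{B\cup\{i\}}z_i=0$. So, almost everywhere,
$$\mathrm{div}V=\frac1b\,\mathbb E_B\sum_{i\in I}Q_{B\setminus\{i\}}z_i.\tag{5}$$

**Step 3: Examples near the boundary are nearly orthogonal.** Let $Z_I$ be the matrix with columns $z_i$ for $i\in I$. Let $\mathcal E$ be the event that $\sqrt d/2\le|w|\le2\sqrt d$, that $|I|\le k$, and that all singular values of $Z_I$ lie in $(1\pm3\beta)\sqrt d$. We claim that $\mathcal E$ fails with probability $e^{-\Omega(\sqrt d)}$.

Fix $w$ with norm in the stated range. Each index belongs to $I$ independently with probability at most $2b/\sqrt d=k/(2m)$. So $|I|\le k$ except with probability $e^{-k/6}$. Given the values $\langle z_i,\hat w\rangle$, the part of $Z_I$ orthogonal to $w$ is a standard Gaussian matrix with $d-1$ rows. The remaining row has entries at most $k/(2m)\le1$, and hence norm at most $\sqrt k$. Lemma 2.1 with $t=\sqrt k$ proves the claim.

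**Step 4: Bounding the geometric terms.** We have $\nabla\hat w=(I_d-\hat w\hat w^\top)/|w|$ and $0\preceq V\preceq I_d$. Thus $\mathrm{tr}(V\nabla\hat w)$ is always nonnegative, and on $\mathcal E$ it is at least $(d-k-1)/(2\sqrt d)$. Hence
$$\mathbb E\,\mathrm{tr}(V\nabla\hat w)\ge\sqrt d/5.\tag{6}$$

Next fix $B$ and assume $\mathcal E$. The indices outside $B$ contribute $Q_B\sum_{i\in I\setminus B}z_i$ to the sum in (5), and this has norm at most $2\sqrt{kd}$. The indices in $B$ contribute a vector $s\in\mathrm{span}\{z_i:i\in B\}$ satisfying
$$\langle s,z_i\rangle=|Q_{B\setminus\{i\}}z_i|^2\le2d\qquad\text{for all }i\in B.$$
The smallest singular value of $Z_B$ is at least $\sqrt d/2$, so $|s|\le4\sqrt{kd}$. Therefore $|\mathrm{div}V|\le6\sqrt{kd}/b=24m/\sqrt k$ on $\mathcal E$.

Off $\mathcal E$, use $|R|\le2$ and $|\mathrm{div}V|\le\sum_i|z_i|/b$. The latter has polynomially bounded second moment, so by Cauchy–Schwarz this event contributes $o(1)$. Together with (3) and $\mathbb E|Vw|^2\le d$, we obtain
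$$\mathbb E\langle Vw-\mathrm{div}V,\ R\rangle\le11\varepsilon\big(\sqrt d+24m/\sqrt k\big)+o(1).\tag{7}$$

**Step 5: Approximating $V$ by a polynomial.** Let $r=\lceil(2a+4)\ln d/\ln(1/\beta)\rceil=O(\log d)$, and define
$$A_B=\frac1d\sum_{i\in B}\mathbf 1[|z_i|^2\le2d]\,z_iz_i^\top,\qquad\tilde V=\mathbb E_B(I_d-A_B)^r.$$
On $\mathcal E$, all the indicators equal $1$, and the nonzero eigenvalues of $A_B$ lie in $1\pm7\beta$. So on $\mathcal E$,
$$\|V-\tilde V\|\le(7\beta)^r\le\beta^{r/2}\le d^{-a-2}.$$
We always have $\|\tilde V\|\le(1+2m)^r=e^{O(\log^2d)}$. Using $\|\nabla F\|\le8d^a$ and Step 3, we get
$$\mathbb E\,\mathrm{tr}\big((V-\tilde V)\nabla F\big)=o(1).\tag{8}$$

**Step 6: Applying security.** Fix a typical pair $(w,\xi)$. Under every reweighting from Step 1, both $h_w$ and $h_{w+\lambda\xi}$ are admissible, so the two output laws are within $2\delta$ of each other. Each coordinate $U_l$ in (2) thus satisfies the hypothesis of Lemma 5.1 with $P=P_w$ and $\tau=4\delta$.

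Expand an entry of $A_B^n$ over example indices and coordinates. There are at most $(md)^n$ terms. Each is a product of $n$ factors of magnitude at most $2$, and each factor depends on one example and its membership in $B$. Averaging over $B$ replaces the membership indicators by one factor $p_i$ for each distinct index $i$. For fixed $w$, this factor depends only on $z_i$.

Every entry of $\tilde V$ is therefore a linear combination of products of the form in Lemma 5.1. The absolute values of the coefficients sum to at most $\sum_n\binom rn(2md)^n=(1+2md)^r$. Consequently
$$\big|\mathbb E_S[\tilde V_{jl}U_l]\big|\le4\delta\,(1+2md)^r(1+2rm/\nu)^r=\delta\,d^{O(ar)}.$$
Atypical pairs have probability $e^{-\Omega(d)}$, and $|\tilde V_{jl}U_l|\le e^{O(\log^2d)}$ always. Substitute into (2) and sum over $j$ and $l$. For large enough $C_a$, the hypothesis on $\delta$ gives
$$\mathbb E\,\mathrm{tr}(\tilde V\nabla F)=o(1).\tag{9}$$

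**Step 7: Conclusion.** Substituting (6)–(9) into (4) yields
$$\sqrt d/5\le11\varepsilon\sqrt d+264\,\varepsilon m/\sqrt k+o(1).$$
Since $\varepsilon\le1/200$, it follows that $m\ge\sqrt{kd}/(2640\varepsilon)=\beta d/(2640\varepsilon)$. ∎
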